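# A short proof of Omey's theorem on the domains of attraction of $(X,X^2)$, and applications

Claude

*Autonomous unpublished manuscript*

## Abstract

The limit theory of the sample coefficient of variation, the sample dispersion and the non-central $t$-statistic rests on the joint behaviour of

$$\Big(\sum_{i=1}^n X_i,\ \sum_{i=1}^n X_i^2\Big).$$

For $X\ge 0$, Omey determined exactly when this vector has a bivariate stable limit, by appealing to a general criterion for bivariate attraction. We prove his theorem in full without that criterion. Once the two marginals converge, only a single covariance has to be evaluated. One application of the Cauchy–Schwarz inequality deals with all tail indices $0<\alpha<4$, and dominated convergence deals with the normal case. The independence statement and the joint characteristic function come out of the same calculation.

**Keywords and Phrases**

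Domains of attraction, regular variation, characteristic functions, asymptotic independence, sample moments

# 1 Introduction

Throughout, $X$ is a nonnegative, nonconstant random variable with tail $\overline F(x)=P(X>x)$, and $X_1,X_2,\dots$ are independent copies of $X$. We write $\mu=E(X)$ and $\mu_k=E(X^k)$, and these may be infinite. Omey [10, Theorem 3] gave necessary and sufficient conditions for $(X,X^2)$ to be attracted to a bivariate stable law, and deduced limit theorems for several statistics. Real-valued $X$ is studied in [11].

The proof in [10] checks the hypotheses of a three-part criterion for bivariate attraction, formulated in terms of a doubly integrated tail and a truncated mixed moment. That criterion is quoted from Resnick and Greenwood [13], with references to [14], [4] and [5]. It supplies the whole passage from marginal to joint convergence, including the independence of the limits when $2\le\alpha<4$. For $\alpha<2$ other routes are known. One can compute the joint transform directly; see [8], [1], [6, Theorem 1] and, for time series with $\alpha\ne1$, [9]. One can also use order statistics [7] or point processes [12].

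In this paper we compute only the ratio of the joint characteristic function to the product of its marginals. The centering constants cancel in this ratio, so that $\alpha=1$ and $\alpha=2$ need no special treatment. What remains is an integral in one variable, and the dependent case $\alpha<2$ and the independent case $2\le\alpha<4$ follow from the same estimate. The only result about domains of attraction that we assume is the textbook theorem in dimension one, which says nothing about joint laws.

The limit theorems below are those of [10]; our contribution is the proof. Two of its ingredients are old. Writing the limiting transform as the product of the marginals and a correction factor occurs, for Laplace transforms, in [10, Theorem 2]; see also [4]. Separating small from large summands is classical. The step that shortens the argument is (8), where the small summands are controlled by a bound that follows in one line from the convergence of the first marginal, whether its limit is normal or not.

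Section 2 recalls the univariate theorem and reduces joint convergence to the convergence of a covariance. Section 3 proves the main theorem. Section 4, which is not needed for that proof, recovers the statistical results of [10]. Section 5 contains some final comments.

We write $g\in RV(\gamma)$ if $g$ is positive and measurable and $g(xy)/g(x)\to y^\gamma$ as $x\to\infty$, for each $y>0$; see [2]. The symbol $\Rightarrow$ denotes convergence in distribution.

# 2 Domains of attraction

## 2.1 Univariate case

Let $S_Z(n)$ be the sum of $n$ independent copies of $Z$. We write $Z\in D(Y(\beta))$ if there are constants $a(n)>0$ and $c(n)$ such that $(S_Z(n)-c(n))/a(n)$ converges in distribution to some nondegenerate stable variable $Y(\beta)$ of index $\beta$. Then $a(n)\to\infty$, and the characteristic function of $Y(\beta)$ has no zeros. For $Z\ge0$ put

$$\overline F_Z(x)=P(Z>x),\qquad V_Z(x)=E(Z^2I\{Z\le x\}).$$

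We use the following classical theorem; see [3, Section XVII.5] or [2, Section 8.3].

**Proposition 1** *Let $Z$ be nonnegative and nonconstant.*

*(i) Let $0<\beta<2$. Then $Z\in D(Y(\beta))$ iff $\overline F_Z\in RV(-\beta)$. In this case $a(n)$ can be defined by $n\overline F_Z(a(n))\to1$, and*

$$V_Z(x)\sim\frac{\beta}{2-\beta}\,x^2\overline F_Z(x). \tag{1}$$

*(ii) We have $Z\in D(Y(2))$ iff $x^2\overline F_Z(x)/V_Z(x)\to0$. In this case $E(Z^p)<\infty$ for $0<p<2$, and $a(n)\to\infty$ can be defined by*

$$a^2(n)\sim nV_Z(a(n)). \tag{2}$$

We always use these scaling constants. The centering constants play no role before Section 4.

## 2.2 Multivariate case

For a random vector $(X,W)$ we write $(X,W)\in D(Y_1(\alpha),Y_2(\beta))$ if the partial sums of independent copies of $(X,W)$ satisfy

$$\Big(\frac{S_X(n)-c(n)}{a(n)},\ \frac{S_W(n)-d(n)}{b(n)}\Big)\Rightarrow(Y_1(\alpha),Y_2(\beta)) \tag{3}$$

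for suitable constants and some limit with nondegenerate stable marginals of indices $\alpha$ and $\beta$. By convergence of types, another choice of constants changes the limit only by an affine map in each coordinate. In particular, independence of its coordinates does not depend on this choice. Cutting a sum of $kn$ terms into $k$ blocks shows in the same way that the limit is automatically a stable vector: the sum of $k$ independent copies has the same law up to coordinatewise affine maps.

For real $s$ and $t$ define

$$\xi_n=e^{isX/a(n)},\qquad \eta_n=e^{itW/b(n)},\qquad K_n(s,t)=n\,\mathrm{Cov}(\xi_n,\eta_n).$$

Here $\mathrm{Cov}(\xi,\eta)=E(\xi\eta)-E\xi\,E\eta$, without complex conjugation.

**Lemma 2** *Suppose that each coordinate on the left of (3) converges to a nondegenerate stable law, with characteristic functions $\psi_1$ and $\psi_2$ respectively.*

*(i) For each $s$ we have $M(s):=\sup_n nE|\xi_n-E\xi_n|^2<\infty$.*

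*(ii) If $K_n(s,t)$ has a finite limit $K(s,t)$ for all $s,t$, then (3) holds, and the limit has characteristic function $\psi_1(s)\psi_2(t)e^{K(s,t)}$.*

**Proof.** (i) Since $1-x\le-\log x$,

$$nE|\xi_n-E\xi_n|^2=n(1-|E\xi_n|^2)\le-\log|E\xi_n|^{2n}\to-\log|\psi_1(s)|^2<\infty.$$

(ii) Both $E\xi_n$ and $E\eta_n$ tend to 1. The characteristic function of the left side of (3), divided by the product of its marginal characteristic functions, is

$$\Big(\frac{E(\xi_n\eta_n)}{E\xi_n\,E\eta_n}\Big)^n=\Big(1+\frac{K_n(s,t)}{n\,E\xi_n\,E\eta_n}\Big)^n\to e^{K(s,t)}.$$

So the joint characteristic functions converge. The vectors are tight because their coordinates converge, and (3) follows. ∎

# 3 The case of the vector $(X,X^2)$

From now on $W=X^2$. The following is Theorem 3 of [10].

**Theorem 3** *(i) Let $0<\alpha<2$. Then $(X,X^2)\in D(Y_1(\alpha),Y_2(\alpha/2))$ iff $\overline F\in RV(-\alpha)$.*

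*(ii) Let $2\le\alpha<4$. Then $(X,X^2)\in D(Y_1(2),Y_2(\alpha/2))$ iff $\overline F\in RV(-\alpha)$. In this case the two coordinates of the limit are independent.*

*(iii) $(X,X^2)\in D(Y_1(2),Y_2(2))$ iff $X^2\in D(Y_2(2))$.*

**Proof.** Since $\overline F_W(x)=\overline F(\sqrt x)$, Proposition 1(i) shows that for $0<\alpha<4$ the condition $\overline F\in RV(-\alpha)$ is equivalent to $X^2\in D(Y_2(\alpha/2))$. In all three parts, then, the stated condition says that the second coordinate of (3) converges, and so it is necessary. We prove sufficiency.

(i) and (ii). Let $\overline F\in RV(-\alpha)$ with $0<\alpha<4$. Put $q(n)=\sqrt{b(n)}$, and let $\nu_n$ be $n$ times the law of $X/q(n)$. Since $n\overline F(q(n))\to1$,

$$\nu_n(y,\infty)=n\overline F(q(n)y)\to y^{-\alpha},\qquad y>0. \tag{4}$$

We begin with the first coordinate. If $\alpha<2$, then $X\in D(Y_1(\alpha))$ and we can take $a(n)=q(n)$. If $\alpha\ge2$, partial integration and Fatou's lemma give

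$$\frac{V_X(x)}{x^2\overline F(x)}=2\int_0^1y\,\frac{\overline F(xy)}{\overline F(x)}\,dy-1\to\infty .$$

Hence $X\in D(Y_1(2))$, and $n\overline F(a(n))\to0$ by (2). Comparing with (4), we see that for each $y>0$ eventually $a(n)>q(n)y$. Thus both marginals converge, and

$$\frac{q(n)}{a(n)}\to\rho=\begin{cases}1&\text{if }\alpha<2,\\0&\text{if }\alpha\ge2.\end{cases} \tag{5}$$

Now fix $s$ and $t$. We have

$$K_n(s,t)=nE\big[(\xi_n-E\xi_n)(\eta_n-1)\big]=\int f_n\,g\,d\nu_n,$$

where $f_n(y)=e^{isyq(n)/a(n)}-E\xi_n$ and $g(y)=e^{ity^2}-1$. We show that this tends to

$$K(s,t)=\int_0^\infty(e^{i\rho sy}-1)(e^{ity^2}-1)\,\alpha y^{-\alpha-1}dy. \tag{6}$$

The integral converges absolutely: either $\rho=0$, or $\alpha<2$ and the product of the two brackets is $O(\min(1,y^3))$.

Let $\varepsilon>0$. By (4), the restrictions of $\nu_n$ to $(\varepsilon,\infty)$ converge weakly to the finite measure with density $\alpha y^{-\alpha-1}$ on that interval. The continuous functions $f_ng$ are bounded by 4, and by (5) they converge uniformly on bounded sets. Therefore

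$$\int_{(\varepsilon,\infty)}f_n\,g\,d\nu_n\to\int_\varepsilon^\infty(e^{i\rho sy}-1)(e^{ity^2}-1)\,\alpha y^{-\alpha-1}dy. \tag{7}$$

For the remaining part, note that $\int|f_n|^2d\nu_n\le M(s)$ by Lemma 2(i), and that $|g(y)|\le|t|y^2$. The Cauchy–Schwarz inequality, followed by (1) for $W$ and by (4), gives

$$\Big|\int_{[0,\varepsilon]}f_n\,g\,d\nu_n\Big|^2\le M(s)\,t^2\,\frac{nV_W(\varepsilon^2b(n))}{b^2(n)}\to M(s)\,t^2\,\frac{\alpha}{4-\alpha}\,\varepsilon^{4-\alpha}. \tag{8}$$

Letting $\varepsilon\downarrow0$ in (7) and (8), we get $K_n\to K$, and Lemma 2(ii) gives (3). If $\alpha\ge2$, then $\rho=0$ and so $K=0$. The limiting characteristic function is then $\psi_1(s)\psi_2(t)$, which proves independence.

(iii) Let $X^2\in D(Y_2(2))$. By Proposition 1(ii) we have $\mu_3<\infty$, and in particular $X\in D(Y_1(2))$. By (2), $a^2(n)/n\to\mu_2$ and $b^2(n)/n\to\mu_4\le\infty$. The variables $a(n)(\xi_n-1)$ and $b(n)(\eta_n-1)$ converge to $isX$ and $itX^2$, and are bounded in modulus by $|s|X$ and $|t|X^2$. Dominated convergence gives

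$$K_n(s,t)=\frac{n}{a(n)b(n)}\,\mathrm{Cov}\big(a(n)(\xi_n-1),\,b(n)(\eta_n-1)\big)\to-st\,\frac{\mu_3-\mu\mu_2}{\sqrt{\mu_2\mu_4}},$$

where the limit is 0 if $\mu_4=\infty$. Lemma 2(ii) gives (3). ∎

**Remarks 3.**

1) The proof identifies the limit law. In case (i) its characteristic function is $\psi_1\psi_2e^K$, with $K$ given by (6) for $\rho=1$.

2) In case (iii) the limit is bivariate normal with covariance $(\mu_3-\mu\mu_2)/\sqrt{\mu_2\mu_4}$. Its coordinates are independent when $\mu_4=\infty$.

# 4 Applications

We now derive the statistical results of [10, Section 4]. As there, they follow from Theorem 3 by elementary transformations. Put

$$\overline X=\frac{S_X(n)}n,\qquad R_k(n)=\frac{S_W(n)}{n\,\overline X^{\,k}}\quad(k=1,2).$$

The statistics studied in that section are

$$C(n)=R_1(n),\qquad T(n)=R_2(n)/n,$$

$$SV(n)=\sqrt{R_2(n)-1},\qquad SD(n)=R_1(n)-\overline X,\qquad t^2(n)=\frac{n}{R_2(n)-1}.$$

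They are well defined with probability tending to 1.

For $Z\in D(Y(\beta))$, $Z\ge0$, let $m_Z(x)=\int_0^x\overline F_Z(u)\,du$. We use the standard centering constants:

- If $\beta<1$, then $c(n)=0$. In this case $Y(\beta)>0$ almost surely.
- If $\beta=1$, then $c(n)=nm_Z(a(n))$.
- If $\beta>1$, then $c(n)=nE(Z)$.

In every case $a(n)$ is regularly varying with index $1/\beta$, so that $a(n)=n^{1/\beta+o(1)}$. For $\beta\ge1$ we also have

$$a(n)=o(c(n)),\qquad c(n)\sim nm_Z(a(n))=n^{1+o(1)}. \tag{9}$$

This is clear if $\beta>1$. If $\beta=1$, Fatou's lemma gives $m_Z(x)/(x\overline F_Z(x))\to\infty$. This yields the first relation and shows that $m_Z$ is slowly varying, which yields the second.

Below, $a(n),c(n)$ belong to $X$ and $b(n),d(n)$ belong to $X^2$. We write $(A_n,B_n)\Rightarrow(Y_1,Y_2)$ for (3), and $m=m_X$.

## 4.1 Asymptotic behaviour of $C(n)$ and $T(n)$

The next result combines Theorems 4 and 6 of [10].

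**Theorem 4** *Let $k=1$ or $k=2$.*

*(i) If $\overline F\in RV(-\alpha)$ with $0<\alpha<1$, then $n^{1-k}a^{k-2}(n)R_k(n)\Rightarrow Y_2/Y_1^k$.*

*(ii) If $\overline F\in RV(-\alpha)$ with $1\le\alpha<2$, then $n\,m^k(a(n))\,a^{-2}(n)R_k(n)\Rightarrow Y_2$.*

*(iii) If $\overline F\in RV(-\alpha)$ with $2\le\alpha<4$, or if $X^2\in D(Y_2(2))$, then*

$$\frac n{b(n)}\Big(R_k(n)-\frac{d(n)}{n\mu^k}\Big)\Rightarrow L_k:=\frac{Y_2}{\mu^k}-\frac{k\theta\,Y_1}{\mu^{k+1}},$$

*where $\theta=\mu_2^{3/2}/\sqrt{\mu_4}$ if $\mu_4<\infty$, and $\theta=0$ otherwise.*

**Proof.** (i) The left side equals $B_n/A_n^k$, and $Y_1>0$.

(ii) The left side equals $B_n\,(m(a(n))/\overline X)^k$. By (9), $\overline X/m(a(n))\to1$ in probability.

(iii) Put $\theta_n=a(n)d(n)/(nb(n))$. If $2\le\alpha<4$, then $\theta_n=n^{1/2-2/\alpha+o(1)}\to0=\theta$. If $X^2\in D(Y_2(2))$, then $\theta_n=\mu_2a(n)/b(n)\to\theta$ by (2). The left side equals

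$$\frac1{\overline X^{\,k}}\Big(B_n-\frac{\theta_nA_n}{\mu}\sum_{j=0}^{k-1}(\overline X/\mu)^j\Big),$$

and $\overline X\to\mu$ in probability. ∎

## 4.2 Asymptotic behaviour of $SV(n)$, $SD(n)$ and $t^2(n)$

**Corollary 5** *(i) In cases (i) and (ii) of Theorem 4, each of $SV^2(n)/R_2(n)$, $SD(n)/R_1(n)$ and $t^2(n)R_2(n)/n$ tends to 1 in probability. The limit laws of the three statistics can therefore be read off from Theorem 4.*

*(ii) In case (iii) of Theorem 4, put $v(n)=d(n)/(n\mu^2)-1$. Then*

$$\frac{n\sqrt{v(n)}}{b(n)}\big(SV(n)-\sqrt{v(n)}\big)\Rightarrow\frac{L_2}2,\qquad \frac{nv^2(n)}{b(n)}\Big(\frac1{v(n)}-\frac{t^2(n)}n\Big)\Rightarrow L_2,$$

$$\frac n{b(n)}\big(SD(n)-\mu v(n)\big)\Rightarrow L_1-\frac{\theta}{\mu_2}Y_1 .$$

**Proof.** (i) Each ratio equals $1-1/R_2(n)$ or its reciprocal. In Theorem 4(i) and (ii), the factor multiplying $R_2(n)$ tends to 0 and the limit is positive. Hence $R_2(n)\to\infty$ in probability.

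(ii) We have $nv(n)/d(n)\to1/\mu^2-1/\mu_2>0$, so $b(n)=o(nv(n))$ by (9). Theorem 4(iii) states that $n(R_2(n)-1-v(n))/b(n)\Rightarrow L_2$. It follows that $(R_2(n)-1)/v(n)\to1$ in probability. The first two limits now follow from

$$\sqrt x-\sqrt v=\frac{x-v}{\sqrt x+\sqrt v},\qquad\frac1v-\frac1x=\frac{x-v}{vx},$$

with $x=R_2(n)-1$ and $v=v(n)$. For the third, subtract $n(\overline X-\mu)/b(n)=(n\theta_n/d(n))A_n$ from the last display in the proof of Theorem 4, with $k=1$. ∎

**Remark.** This gives Corollaries 5 and 7 and Theorem 8 of [10], and corrects two misprints in the arXiv version. In Corollary 7(v) there, $\sigma^2/\mu+2$ should read $\sigma^2/\mu^2+2$, where $\sigma^2=\mu_2-\mu^2$. In Theorem 8(iii), the limit should be $Y_2(1)/\mu^2$.

# 5 Concluding remarks

1) Formula (6) explains why independence sets in at $\alpha=2$. For $\alpha<4$, the fluctuations of $\sum X_i^2$ come from observations of size about $q(n)$. The number $\rho$ measures these observations on the scale of the fluctuations of $\sum X_i$, and it drops from 1 to 0 at $\alpha=2$.

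2) The square can be replaced by any power $r>1$ in parts (i) and (ii) of Theorem 3. Take $W=X^r$, $q(n)=b^{1/r}(n)$ and $g(y)=e^{ity^r}-1$. The limit in (8) becomes a constant times $\varepsilon^{2r-\alpha}$. For $0<\alpha<2r$ it follows that $(X,X^r)\in D(Y_1(\min(\alpha,2)),Y_2(\alpha/r))$ iff $\overline F\in RV(-\alpha)$, with independent limits when $\alpha\ge2$.
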